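# Proxy-KL Gates: Exact Worst-Case Drift Bounds for Reference Promotion in EvoDPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative preference optimization often replaces its reference policy with a newer checkpoint. EvoDPO permits this only when a proxy for KL divergence, computed along preferred responses, is small, but its analysis does not cover this test. We determine the best bound on rare-event drift that the test can give, at the population level and uniformly over autoregressive policies and response lengths. Suppose the preferred response is the best of $J$ independent reference samples, and the proxy summed over tokens is at most $d$. The supremum of the candidate's probability on responses of vanishing reference probability is then

$$\exp\bigl(\operatorname{li}(1-Jd)/J\bigr)\ \text{ for } 0<d<1/J,\qquad 1\ \text{ for } d\ge 1/J,$$

where $\operatorname{li}$ is the logarithmic integral. For pairwise winners, half a nat already admits an almost disjoint candidate. The formula is one case of an exact solution for every convex coverage profile, including that of margin-filtered pairs. We also show that the worst-case total variation for pairwise winners is $(\tfrac12+o(1))\sqrt{d\ln(1/d)}$ as $d\to0$, so no Pinsker inequality holds for this gate with any constant.

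## 1 Introduction

Preference fine-tuning regularizes a language model toward a reference policy [Rafailov et al., 2023]. Updating that reference during training can improve alignment [Gorbatovski et al., 2025] and preserve coverage of good responses [Huang et al., 2026]. The ATLAS framework of Jeon et al. [2026] makes the update conditional. Its EvoDPO algorithm promotes a candidate only if the score improves and a token-averaged proxy for KL divergence stays below a budget $\delta_H$.

The guarantee behind this gate is left open. The regret analysis of Jeon et al. uses exact KL divergence and explicitly excludes the proxy. The two differ in where they look. Exact KL sums next-token divergences along the candidate's own responses, whereas the proxy sums them along responses that won a comparison. Extending the analysis to the implemented algorithm requires knowing how much drift a small proxy can hide.

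Earlier inequalities treat responses drawn from the reference without selection. Write $D$ for the proxy summed over tokens. The Hellinger-process estimates of Kabanov et al. [1986] bound total variation by a constant times $\sqrt D$. The subadditivity lemma of Foster et al. [2024, Lemma D.2], which builds on Jayram [2009], bounds squared Hellinger distance by $7D$. The same functional is the forward-KL objective of on-policy distillation [Agarwal et al., 2024; Zhao et al., 2026]. The trust-region bounds of Li et al. [2025] use the opposite orientation, for which the chain rule applies. For true KL, the exact relation to total variation is known [Fedotov et al., 2003]. To our knowledge, no exact relation was known for the proxy, even without selection.

In this paper, we solve the extremal problem with selection included. The upper bounds use the special-function method of Burkholder [1984]. The new ingredients are an explicit potential built from the exponential integral and a rescaling of that potential by the quantile of the accumulated divergence. Our total-variation result adapts to likelihood ratios the idea behind the sharp conditional square function inequality of Wang [1991].

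We prove four results, all for the population value of the gate statistic:

(i) For every convex coverage profile, we find the exact worst-case mass that a candidate can move to responses of vanishing reference probability. The bound is approached as the length grows with the total budget fixed.

(ii) Without selection, we find the exact infimum, over all lengths, of the proxy cost of raising an event's probability from $q$ to $p$.

(iii) For the best of $J$ reference samples, we determine the worst-case total variation at small budgets. The constant is sharp for $J=1,2$, and the order is sharp for $J\ge3$.

(iv) We give an explicit example with 300-token responses in which the published budget $\delta_H=0.002$ admits almost complete collapse onto a response of reference probability $10^{-12}$.

## 2 Proposed Methods

### 2.1 The Gate and Its Coverage Profile

**Gate statistic.** Fix a prompt and a finite vocabulary. A policy specifies a next-token distribution at every prefix. Let $P$ be the candidate and $Q$ the reference, with $P(\cdot\mid y_{<\ell})\ll Q(\cdot\mid y_{<\ell})$ at every prefix. Responses have length $L$. Shorter ones are padded with a token that both policies then emit surely. Define

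$$\kappa_\ell=D_{\rm KL}\bigl(P(\cdot\mid y_{<\ell})\,\|\,Q(\cdot\mid y_{<\ell})\bigr),\qquad A_\ell=\sum_{j\le\ell}\kappa_j,\qquad A=A_L .$$

Let $\mu$ be the law of the response that the gate inspects, and put

$$D=\mathbb E_\mu A .$$

The population version of Eq. (3) of Jeon et al. is $\mathbb E_\mu[A/L_y]$, where $L_y\le L$ is the unpadded length. Acceptance therefore implies $D\le L\delta_H$. For fixed-length responses, the KL test is equivalent to this inequality.

**Coverage profile.** A *profile* is a continuous convex function $W:[0,1]\to[0,1]$ with $W(0)=0$ and $W(1)=1$. We say that $\mu$ has profile $W$ if

$$\mu(B)\ge W(Q(B))\quad\text{for every set of responses }B.$$

Every $\mu\ll Q$ has a profile, namely the Lorenz curve of $d\mu/dQ$. Two selection rules are of particular interest.

- *Best of $J$.* Draw $J$ independent responses from $Q$ and keep one with the highest score. If all lie in $B$, so does the winner. Hence $W(u)=u^J$ is a profile. The case $J=1$ means no selection.
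- *Margin-filtered pairs.* Draw two independent responses from $Q$, condition on their score gap exceeding a margin, and keep the winner. ATLAS filters its pairs in this way. If the discard probability is $\rho'\le\rho$, where $\rho\in(0,1)$, then $\mu(B)\ge(Q(B)^2-\rho')_+/(1-\rho')$. Hence $W(u)=(u^2-\rho)_+/(1-\rho)$ is a profile.

### 2.2 The Comb Construction

Our extremal candidates differ from the reference along a single path. Fix $q\in(0,1)$ and a continuous function $r:[q,1]\to[0,1]$. Set

$$h=\frac{\ln(1/q)}L,\qquad \eta=1-e^{-h},\qquad u_j=e^{-jh}.$$

The reference emits independent bits, each equal to $0$ with probability $\eta$. At the prefix $1^j$, the candidate emits $0$ with probability $r(u_j)\eta$. Everywhere else it copies the reference.

The response $y^\dagger=1^L$ has reference probability $q$. Reference samples leave this path early and incur no further divergence, so the gate sees only a small part of the change.

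### 2.3 Theorems for Proxy-KL Analysis

**Scope of the theory.** We study what acceptance implies for arbitrary autoregressive policies. We do not model gradient training or the sampling error of the gate subset. The two named rules assume that samples come from the reference. Other buffers are covered whenever they satisfy a profile.

**Problem formulation.** The *escape probability* at budget $d$ is the limit, as $\varepsilon\downarrow0$, of the supremum of $P(E)$ subject to $D\le d$ and $Q(E)\le\varepsilon$. The supremum ranges over vocabularies, lengths, policies, events and gate laws with the given profile. Under a true constraint $D_{\rm KL}(P\|Q)\le d$, this quantity would be zero.

Let $\psi(s)=1-(1+s)e^{-s}$. For $a>0$, define

$$p_W(a)=\exp\Bigl(-\int_0^1e^{-a/W(u)}\frac{du}u\Bigr),\qquad D_W(a)=\int_0^1W(u)\,\psi\Bigl(\frac a{W(u)}\Bigr)\frac{du}u,\tag{1}$$

with both integrands zero where $W=0$. Since $W(u)\le u$, the integrals converge. Both functions are continuous and strictly increasing. Moreover, $p_W(a)\to1$ as $a\to\infty$, and $D_W$ ranges over $(0,D_W^*)$, where

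$$D_W^*=\int_0^1\frac{W(u)}u\,du\le1 .$$

Define $\Phi_W$ by $\Phi_W(D_W(a))=p_W(a)$, by continuity at $0$, and by $\Phi_W=1$ on $[D_W^*,\infty)$.

**Theorem 1 (Exact escape probability).** *Let $W$ be a profile.*

*(a) If $\mu$ has profile $W$, then every event $E$ satisfies*
$$P(E)\le\Phi_W\bigl(D+Q(E)\bigr).$$

*(b) Let $d>0$ and $\varepsilon\in(0,1)$. For all sufficiently large $L$, there are full-support policies on $\{0,1\}^L$ and a gate law with profile $W$ such that*
$$D<d,\qquad Q(y^\dagger)\le\varepsilon,\qquad P(y^\dagger)>\Phi_W(d)-\varepsilon .$$

*(c) For the profiles of the two named rules, the gate law in (b) can be generated by the rule itself, using scores in $[0,1]$ and, for the filter, a small enough positive margin. The candidate's mean score then exceeds the reference's by at least $\Phi_W(d)-3\varepsilon$.*

Thus the escape probability at each budget $d>0$ is $\Phi_W(d)$. The gate keeps total variation bounded away from one exactly when $d<D_W^*$. No positive budget bounds the true divergence, since $D_{\rm KL}(P\|Q)\ge P(y^\dagger)\ln(1/\varepsilon)-\ln2$ in (b).

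**Corollary 2 (Closed forms).** *For the best of $J$, the threshold is $D_W^*=1/J$, and*

$$\Phi_W(d)=\exp\Bigl(\frac{\operatorname{li}(1-Jd)}J\Bigr)\quad(0<d<1/J),\qquad \operatorname{li}(x)=\int_0^x\frac{dt}{\ln t}.$$

*As $d\to0$, this is asymptotic to $(e^\gamma Jd)^{1/J}$, where $\gamma$ is Euler's constant. For margin-filtered pairs,*

$$\Phi_W(0)=\sqrt\rho,\qquad D_W^*=\frac12-\frac{\rho\ln(1/\rho)}{2(1-\rho)} .$$

**Events of positive probability.** Without selection, we obtain the exact replacement for the binary data-processing inequality.

**Theorem 3 (Cost of raising a probability).** *Let $\mu=Q$ and $0<q<p<1$. Let $b>0$ be the unique solution of $\ln(1/p)=\int_q^1e^{-bv}\,dv/v$. Over all lengths, policies and events with $Q(E)\le q$ and $P(E)\ge p$,*

$$\inf D=1-e^{-qb}-q\,(1-e^{-b}).$$

As $p\to1$, this cost tends to $1-q$. The corresponding cost in true KL is $\ln(1/q)$.

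**Total variation.** Let $\omega_J(d)$ be the supremum of $\mathrm{TV}(P,Q)$ under best-of-$J$ selection with $D\le d$, over all vocabularies, lengths, policies and scores.

**Theorem 4 (Pairwise selection is critical).** *As $d\to0$,*

$$\omega_1(d)\sim\sqrt{d/2},\qquad \omega_2(d)\sim\tfrac12\sqrt{d\ln(1/d)},\qquad \omega_J(d)=\Theta(d^{1/J})\ \text{ for fixed }J\ge3 .$$

**Collapse for a given reference.** Collapse at bounded cost does not require a specially chosen reference or score.

**Proposition 5.** *Let $w$ be a response each of whose tokens has conditional probability at least $\alpha\in(0,1)$ under $Q$. Let $P=(1-\lambda)Q+\lambda\delta_w$ with $0\le\lambda<1$. For every score, best-of-$J$ selection gives*

$$D\le J\,\frac{\ln(1/\alpha)}{1-\alpha},$$

*regardless of $L$ and $\lambda$.*

For $\lambda>0$, these candidates are exactly the KL-regularized updates $P\propto Qe^{\mathbf 1\{y=w\}/\beta}$, as $\beta$ ranges over $(0,\infty)$. All proofs are in Appendix A.

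## 3 Numerical Results

The numbers in this section are evaluations of the formulas above. No models were trained.

### 3.1 Setup and Baselines

ATLAS uses $\delta_H=0.002$, which gives the total budget $d=0.002L$. As a baseline, we use the bound $\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2\le7D$ for $\mu=Q$, which follows from Foster et al. [2024]. It bounds the escape probability by $\min\{1,7d\}$.

### 3.2 Results

**Table 1.** Escape probability at total budget $d$, in the worst case over lengths.

| $d$ | 0.05 | 0.1 | 0.2 | 0.5 | 1 |
|---|---|---|---|---|---|
| Hellinger upper bound, no selection | 0.35 | 0.70 | 1 | 1 | 1 |
| Exact, no selection | 0.09 | 0.17 | 0.32 | 0.68 | 1 |
| Exact, pairwise winners | 0.41 | 0.57 | 0.76 | 1 | 1 |

**A finite example.** Take the comb reference with $L=300$ and $q=10^{-12}$, so $h\approx0.0921$. Let $P=(1-\lambda)Q+\lambda\delta_{y^\dagger}$. Give $y^\dagger$ score $1$. Give the other responses scores in $[0,0.01]$ that decrease strictly with the position of their first zero.

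A pairwise winner begins with $1^j$ only if both samples do or one of them is $y^\dagger$. The divergence at that prefix is at most $h$ (Appendix A.6). Therefore

$$D\le\sum_{j<L}(e^{-2jh}+2q)\,h\le\frac h{1-e^{-2h}}+2q\ln(1/q)<0.548 .$$

Ties have probability at most $\tanh(h/2)+q^2<0.047$, so $D<0.576$ even when tied pairs are discarded. The population gate statistic is thus below $0.002$ for every $\lambda<1$. As $\lambda\to1$, the score gain exceeds $0.98$ and the true KL tends to $27.6$ nats. The nominal total budget is $0.6$.

### 3.3 Ablation Study

The threshold $D_W^*$ separates the effects of the gate's design choices. It is about $0.153$ when the filter may discard half of the pairs, and $1/2$ without a filter. Inspecting both members of each unfiltered pair makes $\mu=Q$ and raises the threshold to $1$.

Either of two further changes removes the threshold, by the ordinary chain rule. Reversing the token divergence when $\mu=Q$ gives exactly $D_{\rm KL}(Q\|P)$, so the escape probability is at most $1-e^{-d}$. Sampling the inspected responses from the candidate gives exactly $D_{\rm KL}(P\|Q)$, so it is zero.

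## 4 Conclusion

At the population level, the proxy-KL gate has an exact length-uniform guarantee against rare-event drift, determined by its coverage profile. For pairwise winners drawn from the reference, the guarantee disappears at half a nat per response, and margin filtering lowers this threshold. An analysis of EvoDPO that needs more control must change the gate or use further properties of the candidates. With $P$ as teacher and $Q$ as student, the case $J=1$ also gives exact guarantees for the token-summed forward-KL loss of on-policy distillation.

## A Proofs for Section 2.3

### A.1 Preliminaries and Definitions

Expectations are under $Q$. Let $Z_\ell=P(y_{\le\ell})/Q(y_{\le\ell})$, so that $Z_\ell=Z_{\ell-1}R_\ell$, where $R_\ell$ is the next-token likelihood ratio. With $f(r)=r\ln r-r+1$,

$$\mathbb E[R_\ell\mid y_{<\ell}]=1,\qquad \mathbb E[f(R_\ell)\mid y_{<\ell}]=\kappa_\ell .\tag{2}$$

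Note that $A_\ell$ is determined by $y_{<\ell}$. Put $S(t)=Q(A\ge t)$. If $\mu$ has profile $W$, then

$$I_W:=\int_0^\infty W(S(t))\,dt\le\int_0^\infty\mu(A\ge t)\,dt=D.\tag{3}$$

We also use the identities

$$f(e^{-s})=\psi(s),\qquad \frac d{dw}\bigl[w(1-e^{-a/w})\bigr]=\psi(a/w).\tag{4}$$

**The potential.** Let $E_1(s)=\int_s^\infty e^{-t}\,dt/t$, which equals $-\gamma-\ln s+O(s)$ near zero. Define

$$g(s)=e^{-E_1(s)},\qquad \zeta(s)=s/g(s),$$

extended continuously by $g(0)=0$ and $\zeta(0)=e^{-\gamma}$. For $s>0$,

$$g'=\frac{e^{-s}}\zeta,\qquad \zeta'=\frac{1-e^{-s}}g,\qquad (\ln\zeta')'=e^{-s}\Bigl(\frac1{1-e^{-s}}-\frac1s\Bigr)>0 .$$

Thus $\zeta$ is a convex increasing bijection from $[0,\infty)$ to $[e^{-\gamma},\infty)$. For $z\ge0$, set

$$G(z)=\sup_{s\ge0}\,\{z\,g(s)-1+e^{-s}\}.\tag{5}$$

Taking $s=0$ and $s\to\infty$ shows that $G(z)\ge(z-1)_+$. The expression in braces has derivative $e^{-s}(z/\zeta(s)-1)$ in $s$. Hence $G=0$ on $[0,e^{-\gamma}]$, and

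$$G(z)=s-1+e^{-s},\qquad zG'(z)=s\qquad\text{at }z=\zeta(s).\tag{6}$$

In particular, $G$ is nondecreasing and continuously differentiable.

### A.2 Auxiliary Lemmas

**Lemma A.1 (One-token inequality).** *For all $z,r\ge0$,*
$$G(zr)\le G(z)+zG'(z)(r-1)+f(r).$$
*Consequently, if $c>0$ is determined by $y_{<\ell}$, then*
$$\mathbb E[G(cZ_\ell)\mid y_{<\ell}]\le G(cZ_{\ell-1})+\kappa_\ell .$$

*Proof.* First let $z=\zeta(s)$ with $s>0$. By (5) and (6), we must show for every $t\ge0$ that

$$r\bigl(\zeta(s)g(t)-s\bigr)-r\ln r+r\le1+e^{-s}-e^{-t}.$$

Since $rx-r\ln r+r\le e^x$ for every real $x$, it suffices to prove

$$F(t):=\ln(1+e^{-s}-e^{-t})+s-\zeta(s)g(t)\ge0 .$$

We have $F(0)=F(s)=0$ and

$$F'(t)=e^{-t}\Bigl[\frac1{1+e^{-s}-e^{-t}}-\frac{\zeta(s)}{\zeta(t)}\Bigr].$$

This derivative has the sign of the strictly convex function

$$N(t)=\zeta(t)/\zeta(s)+e^{-t}-1-e^{-s}.$$

Now $N(s)=0$, and Rolle's theorem applied to $F$ gives another zero $t_0\in(0,s)$. By strict convexity, $N$ is positive before $t_0$, negative on $(t_0,s)$ and positive after $s$. Since $F(0)=F(s)=0$, it follows that $F\ge0$.

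Letting $s\downarrow0$ gives $G(e^{-\gamma}r)\le f(r)$. For $z\le e^{-\gamma}$ we have $G(z)=G'(z)=0$, so monotonicity of $G$ settles this case. The last claim follows from (2). ∎

For $\tau>0$, define the Huber function

$$H_\tau(z)=\begin{cases}\dfrac{(z-1)^2}{2\tau}+\dfrac\tau2,&|z-1|\le\tau,\\[4pt] |z-1|,&\text{otherwise},\end{cases}$$

and put $H_0(z)=|z-1|$. Then $0\le H_{\tau'}-H_\tau\le(\tau'-\tau)/2$ whenever $\tau'\ge\tau\ge0$.

**Lemma A.2 (Huber inequality).** *For $\tau>0$ and $z,r\ge0$,*
$$H_\tau(zr)\le H_\tau(z)+zH_\tau'(z)(r-1)+\frac{(1+\tau)^2}\tau f(r).$$

*Proof.* The case $z=0$ is immediate. Otherwise put $w=zr$, and let $I$ be the interval between $z$ and $w$. Then

$$H_\tau(w)-H_\tau(z)-H_\tau'(z)(w-z)=\frac1\tau\int_{I\cap[1-\tau,1+\tau]}|w-v|\,dv,\qquad f(r)=\int_I\frac{|w-v|}{zv}\,dv .$$

If $z\le1+\tau$, then $zv\le(1+\tau)^2$ on the first domain of integration, which proves the claim. If $z,w\ge1+\tau$, the first integral vanishes. If $w<1+\tau<z$, replacing $z$ by $1+\tau$ leaves the first integral unchanged and decreases $f(w/z)$. This reduces to the first case. ∎

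**Lemma A.3 (Total variation from tails).**
$$\mathrm{TV}(P,Q)\le\int_0^{1/4}S(t)\Bigl(\frac1{2\sqrt t}+6\Bigr)dt .$$

*Proof.* Suppose first that $A\le1/4$ always, and put $\tau_\ell=2\sqrt{A_\ell}\le1$. The function $(1+\tau)^2/\tau$ decreases on $(0,1]$. Lemma A.2 and (2) therefore give

$$\mathbb E[H_{\tau_\ell}(Z_\ell)\mid y_{<\ell}]\le H_{\tau_{\ell-1}}(Z_{\ell-1})+\frac{\tau_\ell-\tau_{\ell-1}}2+\int_{A_{\ell-1}}^{A_\ell}\frac{(1+2\sqrt t)^2}{2\sqrt t}\,dt .$$

This also holds when $\tau_\ell=0$, because then $Z_\ell=Z_{\ell-1}$. Summing over $\ell$ yields

$$2\,\mathrm{TV}(P,Q)=\mathbb E|Z_L-1|\le\mathbb E\bigl[2\sqrt A+2A+\tfrac43A^{3/2}\bigr]\le2\,\mathbb E\bigl[\sqrt A+2A\bigr].$$

In general, let $P'$ follow $P$ at steps with $A_\ell\le1/4$ and follow $Q$ afterwards. Its accumulated divergence is at most $\bar A=\min\{A,1/4\}$. Also $P'(y)=P(y)$ whenever $A(y)\le1/4$. Hence

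$$\mathrm{TV}(P,Q)=\sum_y(Q(y)-P(y))_+\le\mathrm{TV}(P',Q)+Q(A>1/4)\le\mathbb E\bigl[\sqrt{\bar A}+6\bar A\bigr].$$

The last expectation equals the stated integral. ∎

### A.3 Escape Probability

**Proof of Theorem 1(a).** We show that, for every $a>0$,

$$\frac a{p_W(a)}\,P(E)\le a+I_W+Q(E)-D_W(a).\tag{7}$$

If $0<D+Q(E)<D_W^*$, choose $a$ with $D_W(a)=D+Q(E)$. Then (3) and (7) give $P(E)\le p_W(a)$, as required. The other cases are trivial.

It suffices to prove (7) when $W>0$ on $(0,1]$. For general $W$, apply that case to $(1-\varepsilon)W(u)+\varepsilon u$ and let $\varepsilon\to0$. The integrands in (1) are dominated by $e^{-a/u}/u$ and $1$, and $A$ is bounded, so every term converges.

*Rescaled potential.* Let $m(u)=W(u)/u$ and $s(u)=a/W(u)$. By convexity, $m$ is nondecreasing and locally absolutely continuous on $(0,1]$, with $m(1)=1$. Define

$$k(u)=\zeta(a)\exp\Bigl(-\int_u^1e^{-s(v)}\frac{m'(v)}{m(v)}\,dv\Bigr),\qquad c(u)=\frac{k(u)}{m(u)},\qquad V_u(z)=m(u)\,G(c(u)z).$$

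Then $c'/c=-(1-e^{-s})\,m'/m$ almost everywhere. Fix $z$, and put $\sigma=\zeta^{-1}(cz)$ if $cz>e^{-\gamma}$ and $\sigma=0$ otherwise. By (6),

$$-\partial_uV_u(z)=m'\bigl[1-e^{-\sigma}-\sigma e^{-s}\bigr]\le m'\,\psi(s),$$

because the bracket is maximized at $\sigma=s$. Thus, for $0<u\le u'\le1$,

$$V_u(z)\le V_{u'}(z)+\int_u^{u'}\psi(s(v))\,m'(v)\,dv .\tag{8}$$

*Summing over tokens.* Put $U_\ell=S(A_\ell)$. This sequence starts at $U_0=1$, is nonincreasing, and is positive $Q$-almost surely. Each $U_\ell$ is determined by $y_{<\ell}$. Lemma A.1 and (8) give

$$\begin{aligned}
\mathbb E[V_{U_\ell}(Z_\ell)\mid y_{<\ell}]&\le V_{U_\ell}(Z_{\ell-1})+m(U_\ell)\,\kappa_\ell\\
&\le V_{U_{\ell-1}}(Z_{\ell-1})+\int_{U_\ell}^{U_{\ell-1}}\psi(s(v))m'(v)\,dv+\int_{A_{\ell-1}}^{A_\ell}m(S(t))\,dt .
\end{aligned}$$

Sum over $\ell$ and take expectations. Since $u\,m(u)=W(u)$,

$$\mathbb EV_{U_L}(Z_L)\le G(\zeta(a))+\int_0^1Q(U_L\le v)\,\psi(s(v))\,m'(v)\,dv+I_W .$$

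If the event $\{U_L\le v\}$ is nonempty, it equals $\{A\ge t_0\}$, where $t_0$ is the least value of $A$ on it. Its probability is therefore $S(t_0)\le v$. Using $vm'=W'-W/v$ and (4), the middle term is at most

$$\int_0^1\psi(a/w)\,dw-D_W(a)=1-e^{-a}-D_W(a).$$

Since $G(\zeta(a))=a-1+e^{-a}$, we obtain

$$\mathbb EV_{U_L}(Z_L)\le a+I_W-D_W(a).\tag{9}$$

*Terminal value.* The function $k$ is nondecreasing. From $m'/m=W'/W-1/v$,

$$\ln k(0+)=\ln\zeta(a)-E_1(a)-\ln p_W(a)=\ln\frac a{p_W(a)} .$$

Because $G(z)\ge(z-1)_+$ and $m\le1$,

$$V_u(z)\ge\bigl(k(u)z-m(u)\bigr)_+\ge\Bigl(\frac{az}{p_W(a)}-1\Bigr)_+ .$$

The left side of (9) is therefore at least $aP(E)/p_W(a)-Q(E)$. This proves (7). ∎

Inequality (7) is linear in $P(E)$, $Q(E)$ and $I_W$. Part (a) therefore also holds with all quantities averaged over prompts, provided each prompt has profile $W$.

**Proof of Theorem 1(b).** In the comb, the divergence at the prefix $1^j$ is

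$$\kappa^{(j)}=\eta f(r(u_j))+(1-\eta)f\Bigl(\frac{1-r(u_j)\eta}{1-\eta}\Bigr)=hf(r(u_j))+O(h^2),$$

uniformly in $j$. Also $\kappa^{(j)}\le h$, because every token likelihood ratio is at most $e^h$. Let $\mu_j$ be the probability that the inspected response begins with $1^j$. Then $D=\sum_{j<L}\mu_j\kappa^{(j)}$. For fixed $q$, Riemann sums in $\ln u$ give, as $L\to\infty$,

$$P(y^\dagger)\to\exp\Bigl(-\int_q^1r(u)\frac{du}u\Bigr),\qquad \sum_{j<L}W(u_j)\kappa^{(j)}\to\int_q^1W(u)f(r(u))\frac{du}u .\tag{10}$$

Choose $a$ with $D_W(a)<d$ and $p_W(a)>\Phi_W(d)-\varepsilon$. Take $q\le\varepsilon$ and $r(u)=e^{-a/W(u)}$, with $r=0$ where $W=0$. The first limit in (10) is at least $p_W(a)$. By (4), the second is at most $D_W(a)$.

Let $C_j$ be the set of responses whose first zero is at position $j$, so $Q(C_j)=u_{j-1}-u_j$. Define

$$\mu(C_j)=W(u_{j-1})-W(u_j),\qquad \mu(y^\dagger)=W(q),$$

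with $\mu$ proportional to $Q$ within each cell. Then $\mu_j=W(u_j)$.

The density $d\mu/dQ$ is nondecreasing in the order $y^\dagger,C_L,\dots,C_1$. Hence $\mu(B)$ is at least the value at $Q(B)$ of the piecewise linear interpolant of $W$ with nodes $0,u_L,\dots,u_0$. By convexity, this is at least $W(Q(B))$. So $\mu$ has profile $W$, and the required inequalities hold for all large $L$. A small perturbation of the candidate's next-token distributions gives full support and preserves them. ∎

**Proof of Theorem 1(c).** Give $y^\dagger$ score $1$, and give the cells $C_1,\dots,C_L$ strictly decreasing scores in $(0,\varepsilon]$. The best of $J$ begins with $1^j$ only if all samples do or one is $y^\dagger$. Thus $\mu_j\le u_j^J+Jq$.

For the filter, take $q<\sqrt\rho$ and let $v$ be the largest grid point $u_j\le\sqrt\rho$. Change the score to zero on all cells $C_j$ with $u_{j-1}\le v$. These cells have total mass $v-q$. Choose the margin so that only ties are discarded. The discard probability is at most $(v-q)^2+q^2+\eta$, which tends to $\rho-2q(\sqrt\rho-q)<\rho$.

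Suppose a retained winner begins with $1^j$ and neither sample is $y^\dagger$. Then both samples begin with $1^j$, and they do not both have score zero. For large $L$, it follows that

$$\mu_j\le\frac{(u_j^2-v^2)_++2q}{1-\rho}\le W(u_j)+\frac{3q}{1-\rho}.$$

For both rules, $\mu_j\le W(u_j)+Cq$ with $C$ depending only on the rule. Since $\kappa^{(j)}\le h$, the extra cost is at most $Cq\ln(1/q)$. Choose $q$ so that this is below $d-D_W(a)$, and then take $L$ large. Finally, the candidate's mean score is at least $P(y^\dagger)$, and the reference's is at most $q+\varepsilon\le2\varepsilon$. ∎

**Proof of Corollary 2.** For $W=u^J$, substitute $w=u^J$ in (1) and use (4). This gives

$$p_W(a)=e^{-E_1(a)/J},\qquad D_W(a)=(1-e^{-a})/J .$$

Now use $\operatorname{li}(e^{-a})=-E_1(a)$ and the expansion of $E_1$ at zero. For the filter, $p_W(0+)=\exp(-\int_{\sqrt\rho}^1du/u)=\sqrt\rho$, and $D_W^*=(1-\rho)^{-1}\int_{\sqrt\rho}^1(u-\rho/u)\,du$. ∎

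### A.4 Cost of Raising a Probability

**Proof of Theorem 3.** The integral defining $b$ decreases strictly from $\ln(1/q)$ to $0$, so $b$ exists and is unique. Put $a=qb$. Then $p=g(a)/g(b)$.

Lemma A.1 with the constant $c=\zeta(a)$ gives $\mathbb EG(cZ_L)\le a-1+e^{-a}+D$. On $E$, bound $G$ below by the term $s=b$ in (5). Off $E$, use $G\ge0$. This gives

$$\mathbb EG(cZ_L)\ge\zeta(a)g(b)\,p-(1-e^{-b})\,q=a-q(1-e^{-b}).$$

Hence $D\ge1-e^{-a}-q(1-e^{-b})$.

Conversely, take the comb with $r(u)=e^{-qb'/u}$ and $b'>b$. Apply (10) with $W(u)=u$, together with (4). Then

$$P(y^\dagger)\to\frac{g(qb')}{g(b')}>p,\qquad D\to1-e^{-qb'}-q(1-e^{-b'}).$$

Letting $b'\downarrow b$ completes the proof. ∎

### A.5 Total Variation

**Proof of Theorem 4.**

*Case $J=1$.* Summing Lemma A.2 with a constant $\tau$ gives $2\,\mathrm{TV}\le\tau/2+(1+\tau)^2d/\tau$. Take $\tau=\sqrt{2d}$. For the lower bound, use one token with $Q$ a fair coin and $P(1)=\frac12+x$. Then $\mathrm{TV}=x$ and $D=2x^2+O(x^4)$.

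*Case $J\ge3$.* By (3), $\int S^J\le d$. The function $t^{-1/2}$ belongs to $L^{J/(J-1)}(0,1/4)$. Lemma A.3 and Hölder's inequality give $\mathrm{TV}=O(d^{1/J})$. Theorem 1(c) and Corollary 2 give the matching lower bound.

*Case $J=2$, upper bound.* Let $d<1/4$. Split the singular term in Lemma A.3 at $t=d$. Using $S\le1$, $\int S^2\le d$ and Cauchy–Schwarz,

$$\mathrm{TV}\le\sqrt d+\frac12\Bigl(d\int_d^{1/4}\frac{dt}t\Bigr)^{1/2}+3\sqrt d\le\frac12\sqrt{d\ln(1/d)}+4\sqrt d .$$

*Case $J=2$, lower bound.* Use the grid of Section 2.2 and the vocabulary $\{1,+,-\}$. The reference emits independent tokens, with probability $\eta/2$ for each sign. At the prefix $1^j$, the candidate emits $\pm$ with probability $\eta(1\pm q/u_j)/2$. Elsewhere it copies the reference. Let the score decrease strictly with the number of leading ones, so that $\mu_j=u_j^2$.

Both policies reach $1^j$ with probability $u_j$. Therefore

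$$\mathrm{TV}=\frac12\sum_{j<L}u_j\,\eta\,\frac q{u_j}\ \longrightarrow\ \frac q2\ln\frac1q\qquad(L\to\infty).$$

The divergence at $1^j$ is $\eta\,\chi(q/u_j)$, where, for $0\le x\le1$,

$$\chi(x)=\frac{f(1+x)+f(1-x)}2=\sum_{n\ge1}\frac{x^{2n}}{2n(2n-1)}\le\frac{x^2+x^4}2 .$$

It follows that

$$D\ \longrightarrow\ \int_q^1u\,\chi(q/u)\,du<d(q):=\frac{q^2}2\Bigl(\ln\frac1q+1\Bigr).$$

Thus $\omega_2(d(q))\ge\frac q2\ln\frac1q$. As $q\to0$, the right side is asymptotic to $\frac12\sqrt{d(q)\ln(1/d(q))}$, and $d(q)$ takes every sufficiently small positive value. ∎

### A.6 Collapse for a Given Reference

**Proof of Proposition 5.** Write $q_\ell=Q(w_\ell\mid w_{<\ell})$. At reachable prefixes that are not prefixes of $w$, the two policies have the same next-token distribution. At $w_{<\ell}$, the candidate mixes the reference's distribution with a point mass at $w_\ell$. By convexity, the divergence there is at most $\ln(1/q_\ell)$.

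The function $\ln(1/x)/(1-x)$ decreases on $(0,1)$, so

$$\mathbb EA\le\frac{\ln(1/\alpha)}{1-\alpha}\sum_\ell Q(w_{<\ell})(1-q_\ell)=\frac{\ln(1/\alpha)}{1-\alpha}\,\bigl(1-Q(w)\bigr).$$

The winner is one of the $J$ samples, so $\mu\le JQ$ and $D\le J\,\mathbb EA$. ∎

## B Limitations

The upper bounds hold at every length, but their sharpness is a statement over all lengths. We do not determine the optimum at a fixed $L$. The examples show what the population gate permits. They do not show that the training runs of Jeon et al. drifted in this way.
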